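# MEAN-SQUARE SELF-IMPROVEMENT AND UNIVERSALITY OF HÖLDERIAN FULL STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hölderian fully stable local minimizer depends on the basic parameter with Hölder exponent $1/2$, which cannot be raised in the uniform norm. We prove that it can be raised in mean square, for every fixed small tilt, whenever the objective is prox-regular jointly in the decision and the parameter. This covers all finite-dimensional programs with $\mathcal C^2$-smooth data and a closed convex constraint set under Robinson's constraint qualification. Neither nondegeneracy nor reducibility is needed. If $\kappa$ is the tilt modulus and $\rho$ is the constant of joint prox-regularity, the gain in the exponent is at least $1/(16\kappa\rho+6)$. Conversely, every mapping that is Hölder continuous with exponent $\alpha\in(1/2,1]$ is locally a block of coordinates of the solution mapping of such a program, with a specially constructed convex set and with $\kappa\rho\le C/(2\alpha-1)$. Thus the best dimension-free gain has exact order $1/(1+\kappa\rho)$, and the solution mapping may be nowhere differentiable. Under Kojima's strong stability, the mappings realized in this way are exactly those with locally bounded quadratic variation along martingales.

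**Key words:** parametric optimization; full stability; strong stability; prox-regularity; degenerate constraints; Hölder continuity; martingale inequalities

**MSC2020 subject classification:** Primary: 90C31, 49J53; secondary: 49J52, 60G42

## 1 Introduction

Levy, Poliquin and Rockafellar [9] called a local minimizer *fully stable* if it remains locally unique and moves Lipschitz continuously under changes of a linear tilt $v$ and a basic parameter $p$. When the constraints are degenerate, Lipschitz continuity in $p$ may fail even for strongly convex quadratic programs; see Robinson [14]. The estimate that often survives for the local solution mapping $M_\gamma$ is

$$\|M_\gamma(v_1,p_1)-M_\gamma(v_2,p_2)\|\le\kappa\|v_1-v_2\|+\ell\|p_1-p_2\|^{1/2}.\tag{1.1}$$

Mordukhovich and Nghia [12] introduced this property as *Hölderian full stability*. Mordukhovich, Nghia and Rockafellar [13] characterized it in finite dimensions by second-order conditions with exact control of $\kappa$. Square-root estimates appeared earlier in the work of Gfrerer [7] and Yen [18], and an example in [7] shows that the exponent in (1.1) cannot be increased.

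The stability theory of constrained problems in [13] is complete under reducibility and nondegeneracy, and that paper closes by asking what can be done without nondegeneracy. A basic part of this question is how irregular a stable solution can actually be. In Robinson's example Lipschitz continuity fails only on a negligible set of parameters, while (1.1) by itself permits a space-filling solution path. For strongly convex nonlinear programs with a Slater point, a Lipschitz estimate centered at each single parameter value is available; see Mestres, Allibhoy and Cortés [10]. In the general framework, Benko and Rockafellar [3] showed that strong variational sufficiency [15] gives continuous solutions and a value function that is convex up to a quadratic term. To our knowledge, no exponent above $1/2$ has been derived from Hölderian full stability itself.

This paper determines which exponents are possible. We assume that the objective is prox-regular jointly in $(x,p)$, with constant $\rho$ in $x$. This is automatic for $\mathcal C^2$-smooth programs under Robinson's constraint qualification. There are three main results.

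- **Self-improvement** (Theorem 3.2). For every small tilt, the exponent $1/2$ improves in mean square over $p$ to an explicit number $\alpha>1/2$ that depends only on $\kappa\rho$. In particular, one-parameter solution paths have Hausdorff dimension less than two.
- **Universality** (Theorems 4.2 and 5.2). Every mapping with a Hölder exponent above $1/2$ is locally a block of coordinates of a Hölderian fully stable solution. The constants in the two results match in order of magnitude, so the best dimension-free gain over $1/2$ is comparable to $1/(1+\kappa\rho)$.
- **Strong stability** (Theorem 5.3). If the minimizer is strongly stable in the sense of Kojima [8], the realizable mappings form a much smaller class, which we describe exactly.

Our examples have quadratic costs and linear constraint mappings. Their convex constraint sets are not semialgebraic, and their dimension grows as the exponent approaches $1/2$.

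The first result resembles Meyers' theorem on elliptic equations [11], where a small gain of regularity is governed by a condition number. We derive it from a monotonicity formula for proximal points. The second has a precursor in Baes, Diehl and Necoara [2], who realized continuous mappings by convex parametric programs without any stability requirement. Our construction combines a curve of Assouad type [1], a new martingale inequality, and Burkholder's method [5] of obtaining a function with prescribed convexity properties from such an inequality.

Section 2 collects the definitions. Section 3 proves self-improvement, and Section 4 proves universality. Section 5 turns to constrained optimization and strong stability, and Section 6 lists remaining questions. The notation follows [16], with $\mathbb B_\eta(x)$ denoting a closed Euclidean ball.

## 2 Preliminaries from Variational Analysis

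Let $f\colon\mathbb R^n\times\mathbb R^d\to(-\infty,\infty]$ be lower semicontinuous and finite at $(\bar x,\bar p)$. Let $\bar v\in\partial_xf(\bar x,\bar p)$, where $\partial_x$ is the limiting subdifferential in $x$. Put

$$M_\gamma(v,p):=\operatorname{argmin}\{f(x,p)-\langle v,x\rangle\mid x\in\mathbb B_\gamma(\bar x)\}.$$

The point $\bar x$ is *Hölderian fully stable with tilt modulus* $\kappa$ if, for some $\gamma,\ell>0$, the mapping $M_\gamma$ is single-valued near $(\bar v,\bar p)$, satisfies (1.1) there, and has $M_\gamma(\bar v,\bar p)=\bar x$.

Our *standing assumptions* are those of [13]: the basic constraint qualification holds at $(\bar x,\bar p)$, and $f$ is parametrically continuously prox-regular there for $\bar v$. They hold when $f$ is locally Lipschitzian and convex in $x$. They also hold for the programs of Section 5, by [9, Proposition 2.2]. We use them only through the next result, which is [13, Theorem 3.4].

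**Theorem 2.1 (uniform growth).** *Under the standing assumptions, $\bar x$ is Hölderian fully stable with tilt modulus $\kappa$ if and only if there is a neighborhood $U\times Q\times V$ of $(\bar x,\bar p,\bar v)$ such that*

$$f(x,p)\ge f(u,p)+\langle v,x-u\rangle+\frac1{2\kappa}\|x-u\|^2\tag{2.1}$$

*for all $x\in U$ and all $(u,p,v)\in\operatorname{gph}\partial_xf\cap(U\times Q\times V)$.*

The standing assumptions restrict the curvature of $f$ only in $x$. The following property also involves $p$; compare the multiplier prox-regularity used in [3].

**Definition 2.2 (joint prox-regularity).** *The function $f$ is jointly prox-regular with constant $\rho>0$ if there are a number $\nu>0$ and a neighborhood $U\times Q\times V$ of $(\bar x,\bar p,\bar v)$ with the following property. For each $(u,p,v)\in\operatorname{gph}\partial_xf\cap(U\times Q\times V)$ there is $\mu\in\mathbb R^d$ such that $\|\mu\|\le\nu$ and*

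$$f(x,q)\ge f(u,p)+\langle v,x-u\rangle+\langle\mu,q-p\rangle-\frac\rho2\|x-u\|^2-\frac\nu2\|q-p\|^2\tag{2.2}$$

*for all $(x,q)\in U\times Q$.*

**Remark 2.3 (a model class).** Let $f$ be finite and locally Lipschitzian, with $f(x,p)-\|x\|^2$ convex in $x$. Then (2.1) holds with $\kappa=1/2$, so the minimizer of $f(\cdot,\bar p)$ is Hölderian fully stable for $\bar v=0$. If also $f(x,p)+K\|x\|^2$ is convex in $(x,p)$ for some $K>0$, then (2.2) holds with $\rho=2K$. Indeed, a partial subgradient of a finite convex function extends to a full subgradient, and full subgradients are locally bounded.

## 3 Self-Improvement of Hölderian Full Stability

We begin with a one-dimensional lemma, which is the source of the exponent.

**Lemma 3.1 (monotonicity formula).** *Let $a>1$, $\delta>0$, and $\alpha:=a/(2a-1)$. Let $G,\zeta\colon[0,\delta]\to\mathbb R$ and $Y\colon[0,\delta]\to\mathbb R^N$ vanish at $0$, and let $R\colon[0,\delta]\to\mathbb R$ be continuous. Suppose that for all $t,h\in[0,\delta]$,*

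$$G(t)\ge G(h)+\zeta(h)(t-h)+\|Y(t)-Y(h)\|^2,\qquad G(h)\le a\|Y(h)\|^2+R(h).\tag{3.1}$$

*Then for $0<h\le\delta$,*

$$G(h)\le h^{2\alpha}\Big[2\delta^{1-2\alpha}\zeta(\delta)+2\alpha(2\alpha-1)\int_h^\delta R(t)\,t^{-1-2\alpha}\,dt\Big].\tag{3.2}$$

**Proof.** Note that $1/2<\alpha<1$ and $(2\alpha-1)a=\alpha$. Define

$$\mathcal E(h):=h\zeta(h)+(2\alpha-1)G(h)-2\alpha\|Y(h)\|^2.$$

Taking either point in the first inequality of (3.1) to be $0$ gives $\|Y(h)\|^2\le G(h)$ and $G(h)+\|Y(h)\|^2\le h\zeta(h)$. Hence

$$G(h)\le\mathcal E(h)\le2h\zeta(h).\tag{3.3}$$

Let $0<h<t\le\delta$, $\Delta:=t-h$, and $D:=Y(t)-Y(h)$. By (3.1) we have $(\zeta(t)-\zeta(h))\Delta\ge2\|D\|^2$ and $G(t)-G(h)\ge\zeta(h)\Delta$. Therefore

$$\mathcal E(t)-\mathcal E(h)\ge2\alpha\zeta(h)\Delta+\Big(\frac{2t}\Delta-2\alpha\Big)\|D\|^2-4\alpha\langle Y(h),D\rangle.$$

The coefficient of $\|D\|^2$ is at least $2h/\Delta$. Minimizing over $D$ and then using the second inequality of (3.1), we get

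$$\mathcal E(t)-\mathcal E(h)\ge\frac{2\alpha\Delta}h\big(h\zeta(h)-\alpha\|Y(h)\|^2\big)\ge\frac{2\alpha\Delta}h\big(\mathcal E(h)-(2\alpha-1)R(h)\big).$$

Iterate this along the points $h_k=h\lambda^k$, $k=0,\dots,J$, where $\lambda^J=\delta/h$. With $b:=1+2\alpha(\lambda-1)$ we obtain

$$\mathcal E(h)\le b^{-J}\mathcal E(\delta)+2\alpha(2\alpha-1)\sum_{k<J}b^{-k-1}R(h_k)\frac{h_{k+1}-h_k}{h_k}.$$

As $J\to\infty$, the numbers $b^{-k}(h_k/h)^{2\alpha}$ tend to $1$ uniformly in $k\le J$. Passing to the limit and using (3.3) proves (3.2). $\triangle$

**Theorem 3.2 (mean-square improvement of the exponent).** *Under the standing assumptions, let $\bar x$ be Hölderian fully stable with tilt modulus $\kappa$, and let $f$ be jointly prox-regular with constant $\rho>0$. Put*

$$a:=\big(\sqrt{\kappa\rho}+\sqrt{1+\kappa\rho}\big)^2,\qquad\alpha:=\frac a{2a-1}\ \ge\ \frac12+\frac1{16\kappa\rho+6}.\tag{3.4}$$

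*Then there are $\eta,C>0$ such that for every $v\in\mathbb B_\eta(\bar v)$ and every $h\in(0,2\eta]$,*

$$\int_{\mathbb B_\eta(\bar p)}\ \sup_{\|q-p\|\le h}\|M_\gamma(v,q)-M_\gamma(v,p)\|^2\,dp\le Ch^{2\alpha}.\tag{3.5}$$

**Proof.** The inequality in (3.4) follows from $a\le4\kappa\rho+2$.

Choose bounded neighborhoods $U,Q,V$ on which (1.1), (2.1) and (2.2) hold. We may take $\gamma$ so small that $\mathbb B_\gamma(\bar x)\subset U$, after shrinking $Q$ and $V$. Adding $\frac\nu2\|p-\bar p\|^2$ to $f$ changes neither $M_\gamma$ nor (2.1). We may therefore drop the last term in (2.2), the vectors $\mu$ remaining bounded. Set

$$s:=\rho+\sqrt{\rho(\rho+\kappa^{-1})},\qquad\text{so that}\qquad\frac{s(1+s\kappa)}{s-\rho}=a.$$

Let $\delta>0$ be small, and fix $v\in\mathbb B_\delta(\bar v)$. Write $x(p):=M_\gamma(v,p)$ and $m(p):=f(x(p),p)-\langle v,x(p)\rangle$. Below, $C$ denotes constants independent of $v$, $p$ and $h$.

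*Step 1: proximal points.* For $p,q\in\mathbb B_{3\delta}(\bar p)$ define

$$\Psi_p(q):=\min_{x\in\mathbb B_\gamma(\bar x)}\Big\{f(x,q)-\langle v,x\rangle+\frac s2\|x-x(p)\|^2\Big\},$$

and let $y_p(q)$ be a minimizer. Comparison with $x(q)$ shows that $\|y_p(q)-x(p)\|\le\|x(q)-x(p)\|$. In particular, $y_p(p)=x(p)$ and $\Psi_p(p)=m(p)$.

By (1.1) we can fix $\delta$ so small that $y_p(q)$ is always interior to $\mathbb B_\gamma(\bar x)$ and $w:=v-s(y_p(q)-x(p))$ always lies in $V$. Fermat's rule gives $w\in\partial_xf(y_p(q),q)$, and then $y_p(q)=M_\gamma(w,q)$ by (2.1). Thus $\|x(q)-y_p(q)\|\le\kappa\|v-w\|$, which yields

$$\|x(q)-x(p)\|\le(1+s\kappa)\|y_p(q)-x(p)\|.\tag{3.6}$$

Apply (2.2) at $(y_p(q),q,w)$ to the point $(y_p(q'),q')$, and add the exact expansion of $-\langle v,x\rangle+\frac s2\|x-x(p)\|^2$ about $y_p(q)$. The terms linear in $x$ cancel. We get uniformly bounded vectors $\mu_p(q)$ such that

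$$\Psi_p(q')\ge\Psi_p(q)+\langle\mu_p(q),q'-q\rangle+\frac{s-\rho}2\|y_p(q')-y_p(q)\|^2.\tag{3.7}$$

In particular, $\Psi_p$ is convex. The same calculation with (2.1), applied to the point $x(q)$, gives

$$\begin{aligned}\Psi_p(q)&\le m(q)+\frac s2\|x(q)-x(p)\|^2-\frac{s+\kappa^{-1}}2\|x(q)-y_p(q)\|^2\\&\le m(q)+\frac{s(1+s\kappa)}2\|y_p(q)-x(p)\|^2.\end{aligned}\tag{3.8}$$

The second line follows by maximizing the two quadratic terms over the vector $x(q)$. Combining (3.7), the first line of (3.8), and (1.1) shows that $m(q)\ge m(p)-C\|q-p\|$. So $m$ is Lipschitz continuous, uniformly in $v$.

*Step 2: an estimate at each parameter.* Fix $p\in\mathbb B_{2\delta}(\bar p)$ and a coordinate unit vector $e_i$. For $0\le h\le\delta$ put $q^\pm:=p\pm he_i$ and

$$\begin{aligned}G_i(h)&:=\tfrac2{s-\rho}\big[\Psi_p(q^+)+\Psi_p(q^-)-2m(p)\big],&Y(h)&:=\big(y_p(q^+)-x(p),\ y_p(q^-)-x(p)\big),\\R_i(p,h)&:=\tfrac2{s-\rho}\big[m(q^+)+m(q^-)-2m(p)\big],&\zeta(h)&:=\tfrac2{s-\rho}\langle\mu_p(q^+)-\mu_p(q^-),e_i\rangle.\end{aligned}$$

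By (3.7) and (3.8), these functions satisfy the hypotheses of Lemma 3.1.

The function $q\mapsto\frac2{s-\rho}[\Psi_p(q)-m(p)-\langle\mu_p(p),q-p\rangle]$ is convex, and it majorizes $\|y_p(q)-x(p)\|^2$ by (3.7). The ball $\mathbb B_h(p)$ lies in the convex hull of the points $p\pm\sqrt d\,he_i$. On this ball the function is therefore at most the sum of its values at these points, which is $\sum_iG_i(\sqrt d\,h)$. Now (3.6) and (3.2) give, for $0<h\le\delta/\sqrt d$,

$$\sup_{\|q-p\|\le h}\|x(q)-x(p)\|^2\le(1+s\kappa)^2(\sqrt d\,h)^{2\alpha}\sum_{i=1}^d\Big[C+2\alpha(2\alpha-1)\int_{\sqrt d\,h}^\delta\frac{R_i(p,t)}{t^{1+2\alpha}}\,dt\Big].\tag{3.9}$$

*Step 3: averaging.* Take a smooth function $\chi\ge0$ that is supported in $\mathbb B_{2\delta}(\bar p)$ and equals $1$ on $\mathbb B_\delta(\bar p)$. Moving the second difference from $m$ to $\chi$, we find

$$\int\chi(p)R_i(p,t)\,dp=\frac2{s-\rho}\int\big(m(p)-m(\bar p)\big)\big[\chi(p+te_i)+\chi(p-te_i)-2\chi(p)\big]\,dp\le Ct^2.$$

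Multiply (3.9) by $\chi$ and integrate in $p$. Since $\alpha<1$, the function $t^{1-2\alpha}$ is integrable at $0$. This proves (3.5) with $\eta:=\delta/(2\sqrt d)$. $\triangle$

The theorem can be put in the form (1.1), with the constant $\ell$ replaced by a square-integrable function.

**Corollary 3.3 (larger exponents and the size of solution paths).** *In the setting of Theorem 3.2 the following assertions hold.*

**(i)** *For $0<\beta<\alpha$ there are functions $\ell_v$, $v\in\mathbb B_\eta(\bar v)$, uniformly bounded in $L^2(\mathbb B_\eta(\bar p))$, such that on $\mathbb B_\eta(\bar v)\times\mathbb B_\eta(\bar p)$*

$$\|M_\gamma(v_1,p_1)-M_\gamma(v_2,p_2)\|\le\kappa\|v_1-v_2\|+\ell_{v_1}(p_1)\|p_1-p_2\|^\beta.$$

**(ii)** *If $d=1$, then for every $v\in\mathbb B_\eta(\bar v)$ the path $M_\gamma(v,\mathbb B_\eta(\bar p))$ has finite Hausdorff measure in dimension $1/\alpha=2-1/a$.*

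**Proof.** Denote the integrand in (3.5) by $\omega(p,h)^2$. For (i), take

$$\ell_v(p)^2:=\sum_{j\ge0}(\eta2^{-j})^{-2\beta}\omega(p,\eta2^{1-j})^2.$$

By (3.5) the integral of this function is bounded uniformly in $v$. Choosing $j$ with $\eta2^{-j}<\|q-p\|\le\eta2^{1-j}$ gives $\|M_\gamma(v,q)-M_\gamma(v,p)\|\le\ell_v(p)\|q-p\|^\beta$. The dependence on $v$ is controlled by (1.1).

For (ii), divide the parameter interval into pieces $I$ of length $h$, and let $d_I$ be the diameter of $M_\gamma(v,I)$. Since $d_I\le2\omega(p,h)$ for all $p\in I$, we have $\sum d_I^2\le Ch^{2\alpha-1}$. There are $2\eta/h$ pieces, so Hölder's inequality bounds $\sum d_I^{1/\alpha}$ independently of $h$. $\triangle$

**Example 3.4 (joint prox-regularity cannot be dropped).** Let $\sigma$ map a closed ball $B$ centered at $\bar p$ into $\mathbb R^n$, with $\|\sigma(p)-\sigma(q)\|^2\le c\|p-q\|$. The function

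$$f(x,p):=\max_{q\in B}\big\{\|x-\sigma(q)\|^2-c\|p-q\|\big\}$$

is covered by the first part of Remark 2.3. For $p\in B$ we have $f(x,p)\ge\|x-\sigma(p)\|^2$ and $f(\sigma(p),p)=0$. Thus under the standing assumptions alone, every $\frac12$-Hölder mapping is a Hölderian fully stable solution mapping.

## 4 Universality of Hölderian Fully Stable Solutions

To test the sharpness of Theorem 3.2, we need functions that are strongly convex in $x$, jointly convex up to a quadratic term, and minimized along a rough curve. We obtain them from a martingale inequality. In this section $C$ denotes absolute constants.

By a *tree* we mean a finite rooted tree in which each nonterminal node splits into two children with positive probabilities summing to one. The leaves form a probability space, with a filtration $(\mathcal F_k)$ given by depth. A martingale assigns to each node a vector equal to the mean of the vectors at its children. It is kept constant after a leaf is reached, and its terminal value carries the subscript $\infty$.

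Fix a martingale $P$ on a tree. Call a split *active* if $P$ has different values at the two children. For a random vector $Y$, put $Y_k:=\mathbb E[Y\mid\mathcal F_k]$, and let $\Pi Y$ be the sum of the increments $Y_{k+1}-Y_k$ that occur at active splits. Orthogonality of martingale increments shows that $\Pi$ is an orthogonal projection in $L^2$.

For an integer $N\ge112$, let $b\colon\mathbb R\to\mathbb R^N$ be the $N$-periodic mapping that is affine between consecutive integers and sends the integer $k$ to the unit vector with index $k\bmod N$. Then $\|b(t)-b(t')\|\le\sqrt2\min\{1,|t-t'|\}$. Following the idea of [1], define $\xi=(\xi_0,\dots,\xi_{N-1})\colon\mathbb R\to(\mathbb R^N)^N$ by

$$\xi_i(p):=\sum_{j\in\mathbb Z,\ j\equiv i\ (\mathrm{mod}\ N)}2^{j\alpha}\big(b(2^{-j}p)-b(0)\big).\tag{4.1}$$

For $1/2<\alpha\le11/20$ the series converge, and

$$\|\xi(p)-\xi(q)\|\le\sqrt2\sum_{j\in\mathbb Z}2^{j\alpha}\min\{1,2^{-j}|p-q|\}\le C|p-q|^\alpha.\tag{4.2}$$

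**Theorem 4.1 (martingale inequality).** *Let $1/2<\alpha\le11/20$, and let $N$ be sufficiently large depending only on $\alpha$. Then every real martingale $P$ on a tree satisfies*

$$\mathbb E|P_\infty-P_0|^{2\alpha}\le\frac C{2\alpha-1}\,\mathbb E\|\Pi\,\xi(P_\infty)\|^2.\tag{4.3}$$

**Proof.** Put $p_0:=P_0$ and $\widetilde\xi(t):=\xi(p_0+t)-\xi(p_0)$, and replace $P$ by $P-p_0$. Write $\varepsilon:=2\alpha-1$ and $\mathcal M:=\mathbb E|P_\infty|^{2\alpha}$. We will construct a random vector $W$ such that

$$\Pi W=W,\qquad\mathbb E\|W\|^2\le C\mathcal M/\varepsilon,\qquad\mathbb E\langle W,\widetilde\xi(P_\infty)\rangle\ge\mathcal M/20.\tag{4.4}$$

Since $\Pi$ annihilates constants, (4.3) then follows from the Cauchy–Schwarz inequality.

*Step 1: a partition of unity.* For $i\in\mathbb Z$, let $j_i$ be the largest integer with $2^{j_i}\le1.1^i/20$. Choose $r_i\in[1.1^i,\ 1.05\cdot1.1^i]$ with $p_0+r_i\in2^{j_i}\mathbb Z$. Then

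$$r_i<r_{i+1}<r_{i+2}\le\tfrac43r_i,\qquad20\le2^{-j_i}r_i\le42.$$

Let $\psi_i$ be the continuous piecewise affine function with nodes $r_i,r_{i+1},r_{i+2}$ that equals $1$ at $r_{i+1}$ and vanishes outside $[r_i,r_{i+2}]$. We have $\sum_i\psi_i=1$ on $(0,\infty)$. We claim that there are vectors $e_i\in(\mathbb R^N)^N$ with $\|e_i\|\le C$ and

$$\big|\langle e_i,\widetilde\xi(t)\rangle-r_i^\alpha\psi_i(t)\big|\le\frac CN\big(r_i^{\alpha-1}|t|+r_i^{\alpha/4}|t|^{3\alpha/4}\big)\quad\text{for all }t\in\mathbb R.\tag{4.5}$$

Indeed, the three nodes of $\psi_i$ belong to the grid $2^{j_i}\mathbb Z-p_0$, and its support contains at most $15$ grid points. So there is $c_i\in\mathbb R^N$ with $\|c_i\|\le C$ such that $t\mapsto\langle c_i,b(2^{-j_i}(p_0+t))\rangle$ is the periodization of $\psi_i$ with period $N2^{j_i}$. As $N\ge112$, this periodization agrees with $\psi_i$ for $|t|\le N2^{j_i-1}$. In particular, it vanishes at $t=0$.

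Let $e_i$ have the block $(2^{-j_i}r_i)^\alpha c_i$ in position $j_i\bmod N$ and zeros elsewhere. The error in (4.5) has three sources.

- The periodic copies of $\psi_i$ contribute at most $r_i^\alpha$, and only when $|t|>Nr_i/84$.
- The terms of (4.1) with $j\ge j_i+N$ contribute at most $C(2^Nr_i)^{\alpha-1}|t|$.
- The terms with $j\le j_i-N$ contribute at most $C\min\{2^{-N}r_i,|t|\}^\alpha\le C(2^{-N}r_i)^{\alpha/4}|t|^{3\alpha/4}$.

This proves (4.5). Let $I$ be the finite set of indices for which $\psi_i(P_\infty)$ is not identically zero, and call $r_i$, $i\in I$, the *positive levels*. Carry out the mirror construction on $(-\infty,0)$, which gives finitely many *negative levels*.

*Step 2: removing overshoots.* We may assume that whenever $P$ first reaches or passes a level, it equals that level.

To arrange this, consider a split $u\to(u_-,u_+)$ with $u_-<u<u_+$, and let $l_1<\dots<l_k$ be the positive levels in $(u,u_+)$. Replace the split by the chain

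$$u\to(u_-,l_1),\quad l_1\to(u_-,l_2),\quad\dots,\quad l_k\to(u_-,u_+),$$

with the probabilities that preserve the martingale property. Attach copies of the original subtrees at $u_-$ and $u_+$. The law of $P_\infty$ does not change. All new splits are active, and their contributions to $\mathbb E\|\Pi\widetilde\xi(P_\infty)\|^2$ add up to that of the original split, by orthogonality of increments.

After doing this for all splits, perform the mirror operation for the negative levels. It inserts into each path only values below the preceding one, so it does not affect first passages through positive levels.

*Step 3: the compensator.* Write $P^+:=\max\{P,0\}$ and $P^-:=\max\{-P,0\}$. Define a nondecreasing predictable process by

$$A_0:=0,\qquad A_{k+1}-A_k:=\mathbb E[P^+_{k+1}\mid\mathcal F_k]-P_k^+.$$

Both $P^+-A$ and $P^--A$ are martingales that move only at active splits. Adding them shows that $\mathbb E[A_\infty-A_k\mid\mathcal F_k]\le\frac12\mathbb E[|P_\infty|\mid\mathcal F_k]$.

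We now use the Garsia–Neveu argument; see [6]. Summation by parts gives

$$A_\infty^{2\alpha}\le2\alpha\sum_kA_{k+1}^\varepsilon(A_{k+1}-A_k)=2\alpha\sum_k(A_{k+1}^\varepsilon-A_k^\varepsilon)(A_\infty-A_k).$$

Taking expectations, we get $\mathbb EA_\infty^{2\alpha}\le\alpha\,\mathbb E[|P_\infty|A_\infty^\varepsilon]$. Two applications of Hölder's inequality yield

$$\mathbb EA_\infty^{2\alpha}\le\alpha^{2\alpha}\mathcal M,\qquad\mathbb E\big[|P_\infty|^\varepsilon A_\infty\big]\le\alpha\mathcal M.\tag{4.6}$$

Put $S:=\max\{A_\infty,\max_k|P_k|\}$. Doob's maximal inequality and the boundedness of $\varepsilon^{-\varepsilon}$ give

$$\mathbb ES^{2\alpha}\le\big(1+(2\alpha/\varepsilon)^{2\alpha}\big)\mathcal M\le C\mathcal M/\varepsilon.\tag{4.7}$$

*Step 4: stopped martingales.* For $i\in I$, let $T_i$ be the first time $k$ at which $P_k\ge r_i$ or $A_k\ge10r_i$. If there is no such time, let $T_i$ be the terminal time. Put $Z_i:=P^+_{T_i}-A_{T_i}$.

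By Step 2, $P_k\le r_i$ for $k\le T_i$. So the increments of $A$ up to time $T_i$ are at most $r_i$, and

$$|Z_i|\le\min\{11r_i,S\}.\tag{4.8}$$

The conditional variance of $P^+_{k+1}$ is at most $\mathbb E[(P^+_{k+1})^2\mid\mathcal F_k]-(P_k^+)^2$. Summing up to time $T_i$, we obtain

$$\mathbb EZ_i^2\le\mathbb E(P^+_{T_i})^2\le\mathbb E\min\{r_i,S\}^2.\tag{4.9}$$

If $\psi_i(P_\infty)>0$, then $P_\infty>r_i$, so either $P_{T_i}=r_i$ or $A_{T_i}\ge10r_i$. In both cases $Z_i\ge r_i-1.1A_\infty$. Since also $\frac34P_\infty\le r_i\le P_\infty$ for such $i$, we have

$$\sum_{i\in I}r_i^\varepsilon\psi_i(P_\infty)Z_i\ge\big(\tfrac34P_\infty^+\big)^{2\alpha}-1.1\,(P_\infty^+)^\varepsilon A_\infty.\tag{4.10}$$

*Step 5: the test vector.* Define

$$W^+:=\sum_{i\in I}r_i^{\alpha-1}Z_ie_i.$$

Define $W^-$ in the mirror way, using $P^-$ and the same process $A$, and put $W:=W^++W^-$. Then $\Pi W=W$.

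The martingale increment of $W^+$ at time $k$ is the increment of $P^+-A$ multiplied by $\sum_{i:\,T_i>k}r_i^{\alpha-1}e_i$. The numbers $r_i^{\alpha-1}$ decrease geometrically, so the squared norm of this sum is at most $C\sum_{i:\,T_i>k}r_i^{2\alpha-2}$. By (4.9) and (4.7),

$$\mathbb E\|W^+\|^2\le C\sum_{i\in I}r_i^{2\alpha-2}\,\mathbb E\min\{r_i,S\}^2\le C\,\mathbb ES^{2\alpha}\le C\mathcal M/\varepsilon.$$

The same bound holds for $W^-$.

By (4.5), (4.8) and $|P_\infty|\le S$, the number $\langle W^+,\widetilde\xi(P_\infty)\rangle$ differs from the left side of (4.10) by at most

$$\frac CN\sum_{i\in\mathbb Z}r_i^{\alpha-1}\min\{r_i,S\}\big(r_i^{\alpha-1}S+r_i^{\alpha/4}S^{3\alpha/4}\big)\le\frac C{N\varepsilon}S^{2\alpha}.$$

Here we summed separately over $r_i\le S$ and $r_i>S$, using $5\alpha/4<1$. Add the mirror estimate for $W^-$ and take expectations. By (4.6) and (4.7),

$$\mathbb E\langle W,\widetilde\xi(P_\infty)\rangle\ge\Big[\big(\tfrac34\big)^{2\alpha}-1.1\,\alpha-\frac C{N\varepsilon^2}\Big]\mathcal M.$$

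For $\alpha\le11/20$ we have $(3/4)^{2\alpha}>0.72$ and $1.1\,\alpha\le0.605$. So the bracket exceeds $1/20$ once $N$ is a sufficiently large multiple of $\varepsilon^{-2}$. This proves (4.4). $\triangle$

We now turn (4.3) into an optimization problem. A Hölder exponent can always be lowered locally, so the bound $\alpha\le11/20$ does not restrict which mappings are realized.

**Theorem 4.2 (universality).** *Let $1/2<\alpha\le11/20$, and let $\sigma\colon\mathbb R^d\to\mathbb R^k$ be $\alpha$-Hölder continuous near $\bar p$. Then there are an integer $n$, a positive number $K\le C/(2\alpha-1)$, a mapping $\Xi\colon\mathbb R^d\to\mathbb R^n$, and a finite function $f$ on $\mathbb R^n\times\mathbb R^d$ with the following properties.*

**(i)** *The first $k$ coordinates of $\Xi$ agree with $\sigma$ near $\bar p$. For some $c_1,c_2>0$ and all $p,q$,*

$$c_1\|p-q\|^\alpha\le\|\Xi(p)-\Xi(q)\|\le c_2\|p-q\|^\alpha.$$

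**(ii)** *We have $\|x-\Xi(p)\|^2\le f(x,p)\le K\|x-\Xi(p)\|^2$ for all $(x,p)$.*

**(iii)** *The function $f(x,p)-\|x\|^2$ is convex in $x$, and $f(x,p)+K\|x\|^2$ is convex in $(x,p)$.*

*Consequently, the hypotheses of Theorem 3.2 hold at $\bar x=\Xi(\bar p)$ and $\bar v=0$ with $\kappa\rho=K$, and $M_\gamma(0,p)=\Xi(p)$ near $\bar p$.*

**Proof.** Composing $\sigma$ with the projection onto a small ball, we may assume that it is globally $\alpha$-Hölder with some constant $H>0$. With $\xi$ from Theorem 4.1, put

$$\Xi(p):=\big(\sigma(p),H\xi(p_1),\dots,H\xi(p_d)\big).$$

By (4.2) and $\|p-q\|^{2\alpha}\le\sum_i|p_i-q_i|^{2\alpha}$, we have

$$\|\Xi(p)-\Xi(q)\|^2\le CH^2\sum_i|p_i-q_i|^{2\alpha}.\tag{4.11}$$

Applying (4.3) to a single symmetric split shows that $\|\xi(t)-\xi(t')\|$ is at least a positive multiple of $|t-t'|^\alpha$. This proves (i).

Let $P$ be an $\mathbb R^d$-valued martingale on a tree, starting at $p$. A split that is active for one coordinate of $P$ is active for $P$. So (4.11) and (4.3), applied to each coordinate, give

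$$\|\Xi(P_\infty)-\Xi(p)\|_{L^2}\le K_0\|\Pi\,\Xi(P_\infty)\|_{L^2},\qquad K_0^2=C/(2\alpha-1).$$

Let $X$ be any $\mathbb R^n$-valued martingale on the same tree, and put $D:=X_\infty-\Xi(P_\infty)$. The triangle inequality gives

$$\|X_\infty-\Xi(p)\|_{L^2}\le(1+K_0)\|D\|_{L^2}+K_0\|\Pi X_\infty\|_{L^2}.$$

With $K:=2(1+K_0)^2$ it follows that

$$\mathbb E\|X_\infty-\Xi(p)\|^2\le K\,\mathbb E\|D\|^2+K\,\mathbb E\|\Pi X_\infty\|^2.\tag{4.12}$$

Now define

$$f(x,p):=\inf\ \mathbb E\Big[K\|X_\infty-\Xi(P_\infty)\|^2+K\|\Pi X_\infty\|^2-\|X_\infty-x\|^2\Big],$$

where the infimum is over all trees and all martingales $(X,P)$ starting at $(x,p)$. The tree with one node gives the upper bound in (ii). The lower bound follows from (4.12) and the identity

$$\mathbb E\|X_\infty-\Xi(p)\|^2=\|x-\Xi(p)\|^2+\mathbb E\|X_\infty-x\|^2.$$

To prove (iii), let $(x,p)=t(x',p')+(1-t)(x'',p'')$ with $0<t<1$, and put

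$$\theta:=t(1-t)\|x'-x''\|^2=t\|x'\|^2+(1-t)\|x''\|^2-\|x\|^2.$$

Join martingales starting at $(x',p')$ and $(x'',p'')$ by a new root. The new split adds $\theta$ to the variance of $X_\infty$. It adds $\theta$ to $\mathbb E\|\Pi X_\infty\|^2$ if $p'\ne p''$, and nothing otherwise. Therefore

$$f(x,p)\le tf(x',p')+(1-t)f(x'',p'')+\begin{cases}-\theta&\text{if }p'=p'',\\(K-1)\theta&\text{if }p'\ne p''.\end{cases}$$

Both convexity assertions follow. In particular, $f$ is locally Lipschitzian, and the last statement of the theorem is a consequence of Remark 2.3. $\triangle$

For $t>0$, let $\alpha^*(t)$ be the supremum of the exponents for which an estimate of the form (3.5) holds in every problem, of any dimensions, that satisfies the hypotheses of Theorem 3.2 with $\kappa\rho\le t$. The constants $\eta$ and $C$ in (3.5) may depend on the problem.

**Corollary 4.3 (exact order of the gain).** *For all $t>0$,*

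$$\frac1{16t+6}\le\alpha^*(t)-\frac12\le\frac C{1+t}.$$

**Proof.** The lower bound is Theorem 3.2. For large $t$, apply Theorem 4.2 with $2\alpha-1=C/t$, where $C$ is the constant in that theorem. By part (i) there, the integrand in (3.5) at $v=0$ is at least $c_1^2h^{2\alpha}$. Hence $\alpha^*(t)\le\alpha$. For bounded $t$ it suffices to know that $\alpha^*(t)\le1$, which is shown by $f(x,p)=\|x-p\|^2$. $\triangle$

## 5 Full Stability and Strong Stability in Constrained Optimization

Consider the parametric program

$$\text{minimize }\varphi(x,p)\quad\text{subject to}\quad g(x,p)\in\Theta,\tag{5.1}$$

where $\varphi$ and $g$ are $\mathcal C^2$-smooth near $(\bar x,\bar p)$, and $\Theta$ is a closed convex subset of a Euclidean space. Nonlinear, second-order cone and semidefinite programs are special cases. We take $\bar v=0$ and $f:=\varphi+\delta_\Theta\circ g$. Throughout the section, $\bar x$ is a local minimizer for $p=\bar p$ at which the *Robinson constraint qualification* (RCQ) holds:

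$$0\in\operatorname{int}\big\{g(\bar x,\bar p)+\nabla_xg(\bar x,\bar p)\mathbb R^n-\Theta\big\}.$$

Let $L(x,p,\lambda):=\varphi(x,p)+\langle\lambda,g(x,p)\rangle$, and let $\Lambda$ be the nonempty compact set of Lagrange multipliers at $(\bar x,\bar p)$. Denote by $\rho_0$ the least nonnegative number such that $\nabla^2_{xx}L(\bar x,\bar p,\lambda)+\rho_0I$ is positive semidefinite for all $\lambda\in\Lambda$.

**Lemma 5.1 (joint prox-regularity of smooth programs).** *The function $f$ is jointly prox-regular with any constant $\rho>\rho_0$. In (2.2) one can take $\mu=\nabla_pL(u,p,\lambda)$ for any $\lambda\in N_\Theta(g(u,p))$ with $v=\nabla_xL(u,p,\lambda)$.*

**Proof.** Under RCQ, for feasible $(u,p)$ near $(\bar x,\bar p)$, the inclusion $v\in\partial_xf(u,p)$ is equivalent to the existence of such a multiplier $\lambda$. As $(u,p,v)\to(\bar x,\bar p,0)$, these multipliers stay bounded and cluster only in $\Lambda$; see [4, 16].

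If $(x,q)$ is feasible, then $\langle\lambda,g(x,q)-g(u,p)\rangle\le0$, and so

$$\varphi(x,q)-\varphi(u,p)\ge L(x,q,\lambda)-L(u,p,\lambda).\tag{5.2}$$

Fix $\rho'\in(\rho_0,\rho)$. On a small convex neighborhood, $\nabla^2_{xx}L+\rho'I$ is positive semidefinite and the other second derivatives of $L$ are bounded. Expand the right side of (5.2) by Taylor's formula, and absorb the mixed term by Young's inequality. This gives (2.2). $\triangle$

We say that a program *realizes* a mapping $\sigma$ with values in $\mathbb R^k$ if $\sigma(p)$ consists of the first $k$ coordinates of $M_\gamma(0,p)$ for all $p$ near $\bar p$.

**Theorem 5.2 (solution mappings under Hölderian full stability).** *For programs (5.1) satisfying RCQ, the following assertions hold.*

**(i)** *If $\bar x$ is Hölderian fully stable with tilt modulus $\kappa$, then the conclusions of Theorem 3.2 and Corollary 3.3 hold for every $\rho>\rho_0$.*

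**(ii)** *Every mapping $\sigma$ that is $\alpha$-Hölder near $\bar p$, with $1/2<\alpha\le1$, is realized at a Hölderian fully stable minimizer of a program with quadratic $\varphi$ and affine $g$. One can take $\kappa\rho\le C/(2\alpha-1)$ for some $\rho>\rho_0$, where $C$ is an absolute constant.*

**(iii)** *Some $\frac12$-Hölder curves are not realized at any Hölderian fully stable minimizer.*

*Moreover, Corollary 4.3 remains true when only programs (5.1) satisfying RCQ are admitted.*

**Proof.** Assertion (i) follows from Lemma 5.1. For (iii), take Hilbert's space-filling curve. It is $\frac12$-Hölder and maps every interval onto a set of dimension two, so Corollary 3.3(ii) excludes it.

To prove (ii), we may assume that $\alpha\le11/20$. Take $K$, $\Xi$ and $f$ from Theorem 4.2, and translate $x$ so that $\Xi(\bar p)=0$. Let $F(x,p):=f(x,p)+K\|x\|^2$, which is finite and convex. Consider the program

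$$\text{minimize }\tau-K\|x\|^2\text{ over }(x,\tau)\quad\text{subject to}\quad(x,p,\tau)\in\operatorname{epi}F.\tag{5.3}$$

Its solution is $(\Xi(p),K\|\Xi(p)\|^2)$. RCQ holds because $(0,\bar p,1)$ is interior to $\operatorname{epi}F$. Also $\rho_0=2K$.

It remains to verify (2.1) for (5.3). Let $(v,v_0)$ be a tilt with $|v_0|\le1/(2K+2)$, and put

$$\phi(x):=(1-v_0)F(x,p)-K\|x\|^2-\langle v,x\rangle.$$

Since $F(x,p)-(K+1)\|x\|^2$ is convex in $x$, so is $\phi(x)-\frac12\|x\|^2$. The only stationary point of the tilted program is therefore $(u,F(u,p))$, where $u$ minimizes $\phi$. At a feasible point $(x,\tau)$, the tilted cost exceeds its minimum by

$$\Gamma:=(1-v_0)(\tau-F(x,p))+\phi(x)-\phi(u)\ge\tfrac12(\tau-F(x,p))+\tfrac12\|x-u\|^2.$$

We have $0\le F(x,p)\le3K(\|x\|^2+\|\Xi(p)\|^2)$. By convexity, $F(\cdot,p)$ is then Lipschitz continuous with constant $1$ on a small ball about $0$, for all $p$ near $\bar p$. If $x$ and $u$ lie in this ball and $\tau\le1$, it follows that

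$$\|x-u\|^2+|\tau-F(u,p)|^2\le3\|x-u\|^2+2(\tau-F(x,p))^2\le6\Gamma.$$

Thus (2.1) holds with $\kappa=3$. Theorem 2.1 gives (ii) with $\rho=3K$, once the translation is undone. The programs (5.3) also give the upper bound of Corollary 4.3. $\triangle$

Strong stability requires a locally unique and continuous stationary point under *every* $\mathcal C^2$-smooth parameterization. Such a parameterization is a pair of $\mathcal C^2$-smooth mappings $(\Phi(x,w),G(x,w))$ that agrees with $(\varphi(x,\bar p),g(x,\bar p))$ at some value $w=\bar w$.

For a local minimizer satisfying RCQ, strong stability is equivalent to the following growth condition [4, Theorem 5.34]. For each parameterization there are $c>0$ and a neighborhood $U$ of $\bar x$ such that, for $w$ near $\bar w$, every stationary point $u\in U$ of the perturbed program satisfies

$$\Phi(x,w)\ge\Phi(u,w)+c\|x-u\|^2\quad\text{whenever }x\in U\text{ and }G(x,w)\in\Theta.\tag{5.4}$$

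By Theorem 2.1, strong stability implies Hölderian full stability. The estimates in [13] give the same exponent $1/2$ under both properties. The next theorem shows that their solution mappings are nevertheless very different. Its condition (ii) is a quadratic analogue of the control functions of Veselý and Zajíček [17].

**Theorem 5.3 (solution mappings under strong stability).** *For a mapping $\sigma$ from a neighborhood of $\bar p\in\mathbb R^d$ into $\mathbb R^k$, the following assertions are equivalent.*

**(i)** *The mapping $\sigma$ is realized at a strongly stable local minimizer of a program (5.1) satisfying RCQ.*

**(ii)** *On some open ball $B$ centered at $\bar p$ there are a real function $\chi$ and a bounded mapping $\mu\colon B\to\mathbb R^d$ such that*

$$\chi(q)\ge\chi(p)+\langle\mu(p),q-p\rangle+\|\sigma(q)-\sigma(p)\|^2\quad\text{for all }p,q\in B.\tag{5.5}$$

**(iii)** *For some open ball $B$ centered at $\bar p$, the numbers $\mathbb E\sum_j\|\sigma(P_{j+1})-\sigma(P_j)\|^2$ are uniformly bounded over all martingales $P$ on finite probability spaces with values in $B$.*

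**Proof.** To prove (i)$\Longrightarrow$(ii), use the parameter $w=(v,p,T)$, where $T$ is a $d\times n$ matrix, with $\bar w=(0,\bar p,0)$ and

$$\Phi(x,w):=\varphi\big(x,p+T(x-\bar x)\big)-\langle v,x\rangle,\qquad G(x,w):=g\big(x,p+T(x-\bar x)\big).$$

Let $p,q$ be near $\bar p$. Put $u:=M_\gamma(0,p)$ and $u':=M_\gamma(0,q)$, and denote the corresponding optimal values by $m(p)$ and $m(q)$. Choose a multiplier $\lambda$ at $(u,p)$ and set $\mu:=\nabla_pL(u,p,\lambda)$. These vectors are uniformly bounded. Fix a small $\eta>0$.

Suppose first that $0<\|q-p\|\le\eta\|u'-u\|$. Choose $T$ with $\|T\|\le\eta$ and $T(u'-u)=q-p$. The parameter $w:=(T^*\mu,\ p-T(u-\bar x),\ T)$ is near $\bar w$. For this parameter, $u$ is stationary with multiplier $\lambda$, and $u'$ is feasible. So (5.4) gives

$$m(q)\ge m(p)+\langle\mu,q-p\rangle+c\|u'-u\|^2.$$

In the remaining case we have $\|u'-u\|\le\|q-p\|/\eta$. Lemma 5.1 then gives the same inequality with the additional term $-r\|q-p\|^2$, where $r:=(c+\rho/2)\eta^{-2}+\nu/2$. Hence (5.5) holds with $\chi(p):=(m(p)+r\|p\|^2)/c$.

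For (ii)$\Longrightarrow$(iii), apply (5.5) at each step of the martingale, take expectations, and sum. The result is at most $\sup_B\chi-\inf_B\chi$, which is finite because (5.5) makes $\chi$ Lipschitz continuous.

For (iii)$\Longrightarrow$(ii), let $-\chi(p)$ be the supremum of the numbers in (iii) over martingales starting at $p$. The function $\chi$ is bounded. Joining martingales by a first step shows that, for every finite convex combination $p=\sum t_iq_i$ in $B$,

$$\chi(p)\le\sum_it_i\big(\chi(q_i)-\|\sigma(q_i)-\sigma(p)\|^2\big).$$

Thus the convex hull of the function $q\mapsto\chi(q)-\|\sigma(q)-\sigma(p)\|^2$ has the finite value $\chi(p)$ at the interior point $p$. Any subgradient $\mu(p)$ of this convex hull at $p$ satisfies (5.5). Since $\chi$ is bounded, $\mu$ is bounded on a smaller ball.

Finally we prove (ii)$\Longrightarrow$(i). By (5.5), $\sigma$ is bounded and continuous. For a large constant $c_0$ define

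$$\tau(p):=\big(2\chi(p)+\|p\|^2+c_0-\|\sigma(p)\|^2\big)^{1/2},\qquad z(p):=(\sigma(p),\tau(p)).$$

If $c_0$ is large enough, then $\tau\ge1$ and $|\tau(p)-\tau(q)|^2\le\|p-q\|^2+\|\sigma(p)-\sigma(q)\|^2$. Together with (5.5), this gives

$$\|z(p)\|^2\ge\|z(q)\|^2+2\langle\mu(q)+q,p-q\rangle+\|z(p)-z(q)\|^2\quad\text{for all }p,q\in B.$$

Equivalently, $(z(p),p)$ belongs to the closed convex set

$$\Theta:=\big\{(z,p)\ \big|\ \langle z(q),z-z(q)\rangle\ge\langle\mu(q)+q,p-q\rangle\text{ for all }q\in B\big\}.$$

The inequality with $q=p$ shows that $z(p)$ is the unique minimizer of $\|z\|^2$ subject to $(z,p)\in\Theta$. RCQ holds because $((0,\dots,0,t),\bar p)$ is interior to $\Theta$ for large $t$.

Under any $\mathcal C^2$-smooth parameterization of this program, the multipliers stay bounded. The Hessian of the Lagrangian in $z$ therefore stays close to $2I$. The argument of (5.2) now gives (5.4), so the minimizer is strongly stable. $\triangle$

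The function $\chi$ in (5.5) is convex. By Alexandrov's theorem, $\|\sigma(q)-\sigma(p)\|=O(\|q-p\|)$ as $q\to p$ for almost every $p$. By Theorem 4.2(i), the Hölderian fully stable solution of (5.3) satisfies such an estimate at no point.

## 6 Concluding Remarks

The regularity of a Hölderian fully stable solution depends on how the parameter enters the problem. Under the abstract assumptions of [13], every $\frac12$-Hölder mapping occurs. For jointly prox-regular objectives, and in particular for $\mathcal C^2$-smooth programs under RCQ, the exponent improves in mean square. The best dimension-free gain is of order $1/(1+\kappa\rho)$. Under strong stability, the realizable mappings are exactly those of Theorem 5.3.

Three questions remain open here. First, we determine only the order of $\alpha^*(t)-\frac12$, and we do not claim that (3.4) is optimal for a given value of $\kappa\rho$. Second, the number of variables in our examples grows as $\alpha\downarrow\frac12$, so better exponents may hold in a fixed dimension. Third, Theorem 5.2(i) applies to nonlinear and semidefinite programs, but our examples do not show that it is sharp within those classes.
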